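# The Exact Cost of Harmonic Integer Periods in Real-Time System Design

Claude

*Autonomous unpublished manuscript*

**Abstract.** In a real-time task graph, each task must receive an integer period that respects a maximum period constraint and divides the periods of its consumers. Ryu and Hong showed that making the periods of the output tasks harmonic gives a utilization within twice the optimum.

This paper determines how far that method can be improved. For integer periods and arbitrary positive execution times, the best possible factor is a constant ρ\* = 1.60088…, given by an explicit series. A polynomial time algorithm achieves it. Matching examples show that no algorithm with harmonic output periods does better, whatever its running time. They also show that no algorithm of any kind has a better guarantee relative to the lower bound used by Ryu and Hong. When all maximum periods are at least m, the reciprocal of the best factor is ln 2 − 1/(2m) + O(m^(−3/2)).

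## 1 Introduction

The tasks of a digital controller are released by a timer, so their periods are whole numbers of ticks. Designers like these periods to be harmonic, meaning that each divides all the larger ones, because communicating tasks then stay in phase. A control specification, however, gives only a maximum period for each task. Harmonic periods force some tasks to run faster than necessary, and one would like to know how much processor time this can waste.

Gerber et al. [3] formulated period selection for a graph of producers and consumers as an optimization problem. In [9], Ryu and Hong gave an approximation algorithm for it. Their algorithm assigns harmonic periods to the tasks without consumers (tail tasks) and propagates greatest common divisors backward. Its utilization is at most twice the value $U_{low}$ obtained by running every task at its maximum period. We know of no better published guarantee for this problem.

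Related rounding problems have been studied in other models. For real periods, the algorithm Sr of Han et al. [4,5] rounds to numbers $x2^k$ with a real base $x$ and loses at most a factor $1/\ln 2\approx1.4427$. Shifted powers of two, and their analysis by a random shift, are also standard in lot sizing [8,10]. Chan and Chin [2] used an integer base for pinwheel scheduling, where all execution times equal one. They obtained the density threshold 13/20, which tends to ln 2 for large periods. Bhat and Rajkumar [1] search for the best integer periods of the form $xb^k$, and Mohaqeqi et al. [7] study the complexity of choosing harmonic periods. These results do not determine the loss of the best harmonic integer periods under arbitrary execution times.

In this paper, we prove that the worst case loss is exactly

$$\rho^*=\frac{800}{L}=1.60088\ldots,\qquad L=\frac{51701}{660}+\sum_{k\ge0}\Big(\frac53\Big)^k\Big(\frac{288}{8\cdot2^k-1}+\frac{384}{12\cdot2^k-1}\Big).\tag{1}$$

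The proof gives matching primal and dual solutions of an infinite linear program. One is a task set on which every harmonic assignment is expensive. The other is a random harmonic set that mostly doubles, but may multiply by 3 at a few small values and by 5 at arbitrarily large ones. The lower bound applies to harmonic tail periods and to guarantees stated in terms of $U_{low}$. It is not a computational hardness result.

The worst case examples contain maximum periods as small as 2. We therefore also find the leading correction to $1/\ln2$ when all maximum periods are large.

Section 2 states the problem, and Section 3 presents the algorithm. Section 4 proves the matching bounds. Section 5 treats large periods, and Section 6 concludes.

## 2 Problem Formulation

We use the model of [9]. A system is a directed acyclic graph on tasks $p_1,\dots,p_n$ with positive rational execution times $e_i$. Each tail task has a positive integer maximum period $T_i^u$. For any other task, $T_i^u$ is the least maximum period of a tail task reachable from it.

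An assignment of positive integers $T_i\le T_i^u$ is *feasible* if $T_i\mid T_j$ for every edge $p_i\to p_j$. Its utilization is $\sum_i e_i/T_i$. We use the following notation.

| notation | description |
|---|---|
| $U_{low}$ | The lower bound $\sum_i e_i/T_i^u$. |
| $U_{opt}$ | The least utilization of a feasible assignment. |
| $U_{har}$ | The least utilization of a feasible assignment with harmonic tail periods. |
| $a_0,a_1,\dots$ | The sequence $2,3,4,6,8,12,\dots$, with $a_{j+2}=2a_j$. |

Clearly $U_{low}\le U_{opt}\le U_{har}$, and [9] shows that $U_{har}\le2U_{low}$. Our problem is the following.

> "Find the supremum of $U_{har}/U_{opt}$ and of $U_{opt}/U_{low}$ over all systems, and give an efficient algorithm that meets these bounds."

## 3 Period Assignment Algorithm

The algorithm rounds all maximum periods down to a single harmonic set, chosen from a short list.

### 3.1 Rounding to a Chain

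A *chain* $D$ is an infinite increasing sequence of integers that starts at 1 and in which each term divides the next. Two consecutive terms form a *step* $a\to ra$. The step is a *doubling* if $r=2$. For $u\ge1$, let $D(u)$ be the largest term of $D$ not exceeding $u$.

Theorem 1 shows that the graph matters only through the numbers $T_i^u$.

**Theorem 1.** *For every chain $D$, the assignment $T_i=D(T_i^u)$ is feasible. Moreover, $U_{har}=\min_D\sum_i e_i/D(T_i^u)$.*

*Proof.* An edge $p_i\to p_j$ implies $T_i^u\le T_j^u$, and hence $D(T_i^u)\mid D(T_j^u)$. Thus the assignment is feasible, and its periods are harmonic.

Conversely, take a feasible assignment with harmonic tail periods, and let $D$ be a chain containing them. Each $p_i$ reaches a tail task $p_j$, possibly itself, with $T_j^u=T_i^u$. Therefore $T_i\le T_j\le D(T_i^u)$. ∎

### 3.2 Candidate Chains

Let $D_1=(1,2,4,8,\dots)$ and $D_3=(1,3,6,12,\dots)$. Consider the steps

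$$2\to6,\quad3\to9,\quad6\to18,\quad12\to36,\quad1\to5,\quad a_j\to5a_j\ \ (j\ge0).$$

Each such step $a\to b$ defines a chain $D_b$. Up to $a$, this chain follows $D_1$ if $a$ is a power of two (including 1), and follows $D_3$ otherwise. It then continues with $b,2b,4b,\dots$. For example, $D_{30}=(1,3,6,30,60,\dots)$. These chains, together with $D_1$ and $D_3$, are the *candidates*.

**Period Assignment Algorithm**

1. Compute all $T_i^u$ in reverse topological order, and let $T_{max}$ be the largest.
2. For each candidate $D_b$ with $b\le\max(3,T_{max})$, compute $\sum_i e_i/D_b(T_i^u)$.
3. Choose a candidate with the least sum and set $T_i=D_b(T_i^u)$ for all $i$.

The algorithm examines $O(1+\log T_{max})$ chains, so it runs in polynomial time. If $D_b$ is omitted, its terms up to $T_{max}$ all belong to $D_1$ or all belong to $D_3$. Hence the resulting utilization $U_{alg}$ is the minimum over all candidates.

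## 4 Algorithm Analysis

Theorem 2 gives the lower bound and Theorem 3 the upper bound. We begin with the example, since it is also used to identify the constant in the upper bound.

### 4.1 Worst Case Example

Define weights $e_0(u)$ by

$$e_0(2)=64,\qquad e_0(4)=149,\qquad e_0(5)=43,$$
$$e_0(8\cdot2^k-1)=288\,(5/3)^k,\qquad e_0(12\cdot2^k-1)=384\,(5/3)^k\qquad(k\ge0),$$

and let all other weights be zero. Obtain $e(u)$ by moving weight 24 from $u=11$ to $u=9$:

| $u$ | 2 | 4 | 5 | 7 | 9 | 11 | 15 | 23 | 31 | … |
|---|---|---|---|---|---|---|---|---|---|---|
| $e(u)$ | 64 | 149 | 43 | 288 | 24 | 360 | 480 | 640 | 800 | … |

Then $\sum_u e(u)/u=L$. For a chain $D$, put $C(D)=\sum_u e(u)/D(u)$ and $C_0(D)=\sum_u e_0(u)/D(u)$. Thus

$$C(D)=C_0(D)+24\Big(\frac1{D(9)}-\frac1{D(11)}\Big)\ge C_0(D).\tag{2}$$

Call the points $a_j-1$ with $j\ge4$, namely $7,11,15,23,\dots$, *regular*. For every integer $b\ge6$, the interval $[b,2b)$ contains exactly two regular points. Since $\sum_k(5/6)^k=6$, a chain that contains $b$ and doubles from then on satisfies

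$$\sum_{u\ge b}\frac{e_0(u)}{D(u)}=\frac6b\sum_{b\le u<2b}e_0(u).\tag{3}$$

**Lemma 1.** *Suppose that $D$ takes a step $a\to ra$ with $a\ge3$ and doubles afterward. Let $D'$ agree with $D$ up to $a$ and double from $a$ on. Then $C_0(D)\ge C_0(D')$. Equality holds if $r=5$ and $a$ is some $a_j$, and also if $r=3$ and $a=3\cdot2^k$.*

*Proof.* Only the points $u\ge2a$ matter. The $e_0$-weights of the regular points in this range are, in increasing order,

$$A,\ B,\ \tfrac53A,\ \tfrac53B,\ \tfrac{25}9A,\ \dots,\qquad B/A\in\{\tfrac54,\tfrac43\}.$$

Put $G=A+B$, so that $A\ge3G/7$. Since $a_{j+1}\le\frac32a_j$, the first five of these points lie below $3a,4a,6a,8a,12a$, respectively.

Let $\Phi(r)=a\sum_{u\ge2a}e_0(u)/D(u)$, and let $s$ be the number of regular points in $[2a,ra)$. By (3), $\Phi(r)$ is the sum of the first $s$ weights plus $6/r$ times the sum of the next two. This expression increases with $s$. For $D'$ it equals $\Phi(2)=3G$.

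(a) For $r=3$ we have $s\ge1$, so
$$\Phi(3)\ge A+2(B+\tfrac53A)=3G+(\tfrac43A-B)\ge3G.$$
If $a=3\cdot2^k$, then $s=1$ and $B=\frac43A$, which gives equality.

(b) For $r\in\{4,5\}$ we have $s\ge2$, so $\Phi(r)\ge G+\frac65\cdot\frac53G=3G$. If $r=5$ and $a=a_j$, then $s=2$, which gives equality.

(c) For $r\ge6$ we have $s\ge3$. Using $D(u)\le u$ after the third point,
$$\Phi(r)\ge G+\tfrac53A+6\Big(\frac{5B/3}{8}+\frac{25A/9}{12}\Big)=\tfrac94G+\tfrac{65}{36}A\ge\tfrac{254}{84}G>3G.\qquad∎$$

**Lemma 2.** *Every chain $D$ that eventually only doubles has $C(D)\ge800$. Every candidate has $C(D)=800$.*

*Proof.* By (3),

$$\begin{aligned}
C_0(D_1)&=32+120+648=800, & C_0(D_5)&=213+66.2+518.4=797.6,\\
C_0(D_3)&=64+64+672=800, & C_0(D_{10})&=272+518.4=790.4,\\
C_0(D_6)&=128+672=800.
\end{aligned}$$

The extra term in (2) is 2.4 for $D_5$, 9.6 for $D_{10}$, and zero for all other candidates. The equality cases of Lemma 1 now give $C(D)=800$ for every candidate.

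Inserting terms into a chain cannot increase $C$. For the first claim we may therefore assume that all step ratios are prime. Let $c$ be the least term that is at least 3. Either $c$ is an odd prime preceded by 1, or it is twice a prime and is preceded by 2. Apply Lemma 1 repeatedly to the last step that is not a doubling. This shows that doubling from $c$, or from any later term, cannot increase $C_0$.

We also need three tail estimates. Replacing $u$ by $u+1$ in the denominators and summing geometric series gives

$$\sum_{u\ge11}\frac{e_0(u)}u\ge372,\qquad\sum_{u\ge15}\frac{e_0(u)}u\ge340,\qquad\sum_{u\ge31}\frac{e_0(u)}u\ge283.$$

The following table covers all cases. The row $1,5,15$ uses case (a) of Lemma 1 with $A=384$ and $B=480$.

| beginning of $D$ | lower bound on $C(D)$ |
|---|---|
| $1,3$ or $1,2,4$ or $1,2,6$ | $800$ |
| $1,2,10$ | $790.4+9.6=800$ |
| $1,2,c$ with $c\ge14$ | $928/2+340=804$ |
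| $1,5,10$ | $797.6+2.4=800$ |
| $1,5,15$ | $797.6+32/5=804$ |
| $1,5,d$ with $d\ge25$ | $213+1835/5+283=863$ |
| $1,7$ | $256+576=832$ |
| $1,c$ with $c\ge11$ | $544+372=916$ |

This proves the lemma. ∎

**Theorem 2.** *For every $\varepsilon>0$ there is a system with $U_{har}>(\rho^*-\varepsilon)U_{opt}$, and a system with $U_{opt}>(\rho^*-\varepsilon)U_{low}$.*

*Proof.* Fix $N$ and let $\eta_N=\sum_{u\ge N}e(u)/u$, which tends to zero as $N$ grows. For every $u<N$ with $e(u)>0$, create an isolated task with maximum period $u$ and execution time $e(u)$. Then $U_{opt}=U_{low}\le L$.

Take a chain attaining $U_{har}$. Keep its terms below $N$ and continue by doubling, which does not increase the utilization. The resulting chain has $D(u)>u/2$ for $u\ge N$. Lemma 2 therefore gives $U_{har}\ge800-2\eta_N$, and the first claim follows.

For the second claim, connect the same tasks in a path, in increasing order of $u$. Let the task indexed by $u$ also feed its own new tail task, with maximum period $u$ and an arbitrarily small execution time. In any feasible assignment, the periods along the path lie in one chain. Hence $U_{opt}\ge800-2\eta_N$, while $U_{low}$ is at most $L$ plus an arbitrarily small amount. ∎

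### 4.2 Performance Bound

We now construct a random candidate that is good for every maximum period at once.

**Lemma 3.** *There is a probability distribution on the candidates such that $f(u)=\mathbb E[1/D(u)]$ satisfies $f(u)\le\rho^*/u$ for every positive integer $u$.*

*Proof.* Consider the step $1\to3$ and the steps listed in Section 3.2. The one that ends at $b$ will be taken with probability $\rho\,b\,z_b$, for numbers $z_b$ and $\rho$ defined below. Write $v_j=z_{5a_j}$ for $j\ge0$, and $t_j=z_{3a_j}$ for $j\in\{0,1,3,5\}$. All other $t_j$, as well as $v_{-1}$, are zero.

*(a) A linear system.* Put $\delta(x)=\frac1{x-1}-\frac2{2x-1}$. We shall solve

$$z_3+3z_5-3t_0-5v_0=\tfrac1{10},\tag{4}$$
$$2z_3+3z_5+t_0-3t_1-5v_0-5v_1=\tfrac3{14},\tag{5}$$
$$t_{j-1}+t_{j-2}-3t_j+3(v_{j-2}+v_{j-3})-5(v_j+v_{j-1})=\delta(a_{j+1})\quad(j\ge2).\tag{6}$$

For $x>1$ define

$$h(x)=\sum_{k\ge2}\gamma_kx^{-k},\qquad\gamma_k=\frac{1-2^{1-k}}{(1-2^{-k})(3-5\cdot2^{-k})}.$$

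We have $0<\gamma_k\le\gamma_2=8/21$, the upper bound being equivalent to $(2^k-4)(3\cdot2^k-10)\ge0$. Comparing coefficients gives $3h(x)-8h(2x)+5h(4x)=\delta(x)$. Hence the positive numbers $w_j=h(4a_j)-h(4a_{j+1})$ satisfy

$$3(w_{j-2}+w_{j-3})-5(w_j+w_{j-1})=\delta(a_{j+1})\qquad(j\ge4).\tag{7}$$

Now set, in the order written,

$$\begin{aligned}
&z_5=\tfrac1{80},\qquad v_0=\tfrac{221}{63360},\qquad v_1=w_1-3w_4,\qquad v_4=0,\\
&v_j=w_j\quad(j=3\text{ or }j\ge5),\qquad t_5=3w_4,\\
&t_3=\tfrac1{25}\big(-\tfrac{73}{3696}+14v_0+60w_1-15w_2-50w_3-200w_4\big),\\
&v_2=w_2+\tfrac13(4w_4-t_3),\\
&t_0=\tfrac2{231}-3t_3+8v_1-5v_3,\\
&t_1=\tfrac1{105}+3t_3-3v_0-3v_1+5v_2+5v_3,\\
&z_3=\tfrac1{16}+3t_0+5v_0.
\end{aligned}$$

These values solve the system, for the following reasons.

- For $j\ge8$, Eq. (6) is Eq. (7).
- For $j=6,7$, the left sides of (6) and (7) differ by $t_5-3w_4=0$.
- For $j=4,5$, they differ by $t_3+(4w_4-t_3)-9w_4+5w_4=0$.
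- The case $j=3$ is the definition of $t_1$. The difference of the cases $j=2$ and $j=3$ is the definition of $t_0$.
- Eq. (4) is the definition of $z_3$.
- Eq. (5) minus twice Eq. (4) reads $7t_0-3t_1-3z_5+5v_0-5v_1=1/70$. After substitution, this is the definition of $t_3$.

*(b) The distribution.* Summing the series for $h$ through $k=9$ gives, with errors below $10^{-9}$,

$$w_1=0.001290746,\quad w_2=0.000893277,\quad w_3=0.000305195,\quad w_4=0.000214705.$$

Put $\mu_b=bz_b$, and $\mu_b=0$ where $z_b$ is undefined. Then $\mu_{40}=0$, and the following values have errors below $10^{-5}$.

| $b$ | 3 | 5 | 6 | 9 | 10 | 15 | 18 | 20 | 30 | 36 |
|---|---|---|---|---|---|---|---|---|---|---|
| $\mu_b$ | .31285 | .06250 | .04868 | .05766 | .03488 | .00970 | .02515 | .01428 | .00916 | .02319 |

The remaining indices are $5a$ with $a=a_j\ge12$. From $\frac8{21x^2}\le h(x)\le\frac8{21x(x-1)}$ we get

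$$0<\mu_{5a}\le5a\big(h(4a)-h(6a)\big)\le\frac{40}{21}\Big(\frac3{47}-\frac1{36}\Big)\frac1a<\frac{0.07}a.\tag{8}$$

Define $\rho=1/(1-\mu_3-\mu_5)$, so that $1.60<\rho<1.61$. By the table and (8), the $\mu_b$ of the steps leaving $D_3$ at a term $a\ge3$ sum to less than $0.14<\mu_3$. Those of the steps leaving $D_1$, including $1\to3$, sum to less than $0.49<1/\rho$.

Give each $D_b$ with $b\ne1,3$ probability $\rho\mu_b$. Give $D_3$ the amount that brings the total probability of the step $1\to3$ to $\rho\mu_3$, and give $D_1$ the rest. The two estimates show that this is a probability distribution.

*(c) Points of equality.* Suppose that a chain has a step $a\to b=ra$, and let $x$ be an integer with $a<x\le b$. The term after $b$ is at least $2x$, so

$$\frac1{D(x-1)}-\frac2{D(2x-1)}=\begin{cases}-r/b,&a<x\le b/2,\\(r-2)/b,&b/2<x\le b.\end{cases}$$

Thus doublings contribute nothing to $(f(x-1)-2f(2x-1))/\rho$. Any other step contributes $-rz_b$ in the first range and $(r-2)z_b$ in the second. Summing these contributions gives

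- the left side of (4), for $x=3$;
- the left side of (5) minus $2z_3$, for $x=4$;
- the left side of (6), for $x=a_{j+1}$ with $j\ge2$.

The chain omits 2 with probability $\rho(\mu_3+\mu_5)=\rho-1$. Hence $f(2)=\rho/2$ and $f(3)=\rho(\frac12-2z_3)$. Eqs. (4) and (5) now give $f(5)=\rho/5$ and $f(7)=\rho/7$. By induction, Eq. (6) gives $f(a_j-1)=\rho/(a_j-1)$ for all $j\ge3$.

Let $J(b)=(f(b-1)-f(b))/\rho$. If the odd part of $b$ is 5, 9 or 15, then

$$bJ(b)=(r-1)\mu_b+\mu_{b/2}+\mu_{b/4}+\cdots,\tag{9}$$

where $r=3$ for odd part 9 and $r=5$ otherwise. Indeed, $D_b$ enters $b$ by a step of ratio $r$, and $D_{b/2},D_{b/4},\dots$ enter it by a doubling. In particular, $J(5)=1/20$ and $J(10)=\frac1{160}+4v_0=\frac2{99}$. Hence $f(4)=\rho/4$ and $f(9)=\rho/9$. We have shown that

$$f(u)=\rho/u\qquad\text{whenever }e(u)>0.\tag{10}$$

*(d) The other points.* The function $f$ changes only at terms of candidates. To prove $f(u)\le\rho/u$, it therefore suffices to check $u=b-1$ for each such term $b\ge2$. These terms are $2,3,4,5,6$ and $8q,9q,10q,12q,15q$ for $q=1,2,4,\dots$.

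We have $f(1)=1<\rho$ and $f(3)<0.30\rho$. By (10), only $9q$, $15q$, and $10q$ with $q\ge2$ remain. The table, (8) and (9) give these upper bounds.

| | $q=1$ | $q=2$ | $q=4$ | $q\ge8$ |
|---|---|---|---|---|
| $9qJ(9q)$ | .116 | .108 | .130 | .107 |
| $10qJ(10q)$ | .203 | .155 | .112 | .134 |
| $15qJ(15q)$ | .050 | .050 | .050 | .050 |

It follows that

$$J(15q)<\frac1{15q}-\frac1{16q}\qquad(q\ge1),$$
$$J(10q)<\frac1{10q}-\frac1{12q},\qquad J(9q)+J(10q)<\frac1{9q}-\frac1{12q}\qquad(q\ge2).$$

The left sides, multiplied by $\rho$, are $f(15q-1)-f(16q-1)$, $f(10q-1)-f(12q-1)$ and $f(9q-1)-f(12q-1)$. Moreover, $\frac1x-\frac1y\le\frac1{x-1}-\frac1{y-1}$ for $1<x<y$. The equalities (10) at $16q-1$ and $12q-1$ therefore give the required bounds.

The last point is $u=8$. There $J(9)+J(10)<0.0333<\frac18-\frac1{11}$, so $f(8)<\rho/8$.

*(e) The value of $\rho$.* Every candidate has $C(D)=800$ by Lemma 2. Together with (10), this gives

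$$800=\mathbb E\,C(D)=\sum_u e(u)f(u)=\rho L.$$

Hence $\rho=\rho^*$. ∎

**Theorem 3.** *Every system satisfies $U_{alg}\le\rho^*U_{low}$. Each of the ratios $U_{alg}/U_{opt}$, $U_{har}/U_{opt}$ and $U_{opt}/U_{low}$ has supremum exactly $\rho^*$.*

*Proof.* The best candidate is no worse than the random one, so Lemma 3 gives $U_{alg}\le\sum_i e_if(T_i^u)\le\rho^*U_{low}$. The second statement follows from $U_{low}\le U_{opt}\le U_{har}\le U_{alg}$ and Theorem 2. ∎

Theorem 3 also yields a design rule. If $U_{low}\le1/\rho^*=0.62465\ldots$, the algorithm finds harmonic integer periods with utilization at most 1, so the system is schedulable under EDF [6]. If execution times may be arbitrary fractions of a tick, this threshold cannot be raised. For any larger threshold, scaling the execution times in the second example of Theorem 2 gives a system below it in which every feasible assignment overloads the processor.

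## 5 Performance for Large Periods

A finer timer reduces the loss. Let $\rho_m$ be the supremum of $U_{har}/U_{opt}$ over systems whose maximum periods are all at least $m$. Thus $\rho_1=\rho_2=\rho^*$.

The upper bound on $\rho_m$ below uses the single-integer reduction of Chan and Chin [2]. The new part is the lower bound, which shows that arbitrary chains improve neither the limit nor the term of order $1/m$.

**Theorem 4.** *As $m\to\infty$,*
$$\frac1{\rho_m}=\ln2-\frac1{2m}+O(m^{-3/2}).$$

*Proof.* Since $\rho_m$ is nonincreasing, it suffices to treat large even $m=2k$. Put

$$\sigma=\sum_{x=k}^{2k-1}\frac1{x+1}=\ln2-\frac1{2m}+O(m^{-2}).$$

*(a) Upper bound.* For $k\le x<2k$, choose the chain $(1,x,2x,4x,\dots)$ with probability $1/(\sigma(x+1))$. Any $u\ge m$ satisfies $y2^i\le u<(y+1)2^i$ for some $k\le y<2k$ and $i\ge1$. Then

$$\mathbb E\frac1{D(u)}=\frac1{\sigma2^i}\Big(\sum_{x=k}^{y}\frac1{x(x+1)}+\sum_{x=y+1}^{2k-1}\frac2{x(x+1)}\Big)=\frac1{\sigma2^i(y+1)}<\frac1{\sigma u}.$$

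Hence $1/\rho_m\ge\sigma$.

*(b) The example.* Let $K=\lfloor\sqrt m\rfloor$, $N=2^Km$ and $M=m+20K\le2m$. Let $Z$ consist of the numbers $2^ib\le N$, where $i\ge0$ and $b\in[m,2m]$ is an integer that is even or at most $M$. Consecutive points of $Z$ divide $[m,N)$ into *cells* $[z,z')$. For each cell, create an isolated task with execution time $z'-z$ and maximum period $z'-1$.

The sum of $(z'-z)/z'$ is the same in each of the $K$ ranges $[2^im,2^{i+1}m)$. With only the even values of $b$, it would be $\sigma$. Each of the $10K$ odd values adds $1/(b(b+1))<m^{-2}$. Replacing the denominators $z'$ by $z'-1$ adds at most $\sum(1/z-1/z')<1/m$ in total. Thus

$$U_{opt}\le K\sigma+11/m.$$

We show that $U_{har}\ge K$. This gives $1/\rho_m\le\sigma+11/(mK)$, as required.

*(c) Comparison with an integral.* Suppose that a chain $D$ has utilization $S<K$. As in Theorem 2, we may assume that all steps ending above $N$ are doublings. Put $g=1/D$ and $I=\int_m^Ng(x)\,dx$.

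A cell contributes at most $(z'-z)(g(z)-g(z'-1))$ to $I-S$. This is zero for the unit cells below $M$. Cells in $[2^im,2^{i+1}m)$ have length at most $2^{i+1}$, so telescoping gives

$$I-S\le2g(M)+\sum_{i=1}^{K-1}2^{i+1}g(2^im).$$

Since $g$ is nonincreasing, $S\ge20Kg(M)$ and $S\ge\sum_{i=1}^{K-1}2^{i-1}m\,g(2^im)$. For large $m$ we conclude that

$$I-K<2g(M)+4K/m<0.11.\tag{11}$$

*(d) Evaluating the integral.* Let $a\to b=ra$ be the step with $a\le m<b$, and put $\theta=m/b\in[1/r,1)$. We have $b\le N$, since otherwise $S\ge2^K-1\ge K$.

Let $\psi(t)=t-1-\log_2t$. Then $\psi(2)=0$, $\psi(t)>0.41$ for $t\ge3$, and $\psi(t)>-0.09$ for all $t\ge1$. A whole step of ratio $r'$ contributes $r'-1$ to $I$ and $\log_2r'$ to $K$. Hence

$$I-K=\big[r(1-\theta)+\log_2\theta\big]+\sum\psi(r')+\psi\big(N/D(N)\big),$$

where the sum is over the steps between $b$ and $D(N)$.

The bracket is concave in $\theta$. It equals $\psi(r)$ at $\theta=1/r$ and vanishes at $\theta=1$, so it is at least $\psi(r)(1-\theta)\ge0$. By (11), every $r'$ must therefore equal 2.

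If $\theta<1/2$, then $r\ge3$ and $I-K>0.205-0.09$, contrary to (11). Thus $b\le2m$ and $N/D(N)=2\theta$, and the identity becomes

$$I-K=(r-2)(1-\theta).$$

If $b\in Z$, then $g$ is constant on every cell, so $S=I\ge K$, a contradiction. Otherwise $b$ is odd and exceeds $M$. In that case $r\ge3$, $1-\theta>10K/m$ and $g(M)=r/b<r/m$. Eq. (11) gives $10(r-2)K<2r+4K$, which is false for $r\ge3$ and $K\ge1$. This proves the theorem. ∎

## 6 Conclusion

For integer periods and arbitrary positive execution times, the factor 2 of [9] can be lowered to $\rho^*=1.60088\ldots$ by trying logarithmically many chains. No choice of harmonic tail periods guarantees a smaller factor. When all maximum periods are at least $m$, the best factor exceeds $1/\ln2$ by $(1+o(1))/(2m\ln^22)$.

The examples leave room for other approximation algorithms, and they show what such algorithms require. A guarantee below $\rho^*$ on all task graphs needs both tail periods that are not harmonic and a lower bound stronger than $U_{low}$.
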